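\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tp}{\widetilde\pi}
\newcommand{\tf}{\widetilde f}
\newcommand{\tl}{\widetilde\ell}
\newcommand{\err}{\operatorname{err}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\one}{\mathbf 1}

\title{\Large\bf Sharp Worst-Case Errors of Last-Block-Column Augmentations
for Markov Chains of $M/G/1$ Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bu and Zhao recently compared an approximation of the censored Markov chain
with last-block-column augmentation (LBCA). They stated that every sequence of
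irreducible LBCAs of an irreducible positive recurrent chain of $M/G/1$ type
converges. For each such chain, we determine the order of the largest $\ell_1$
error of an LBCA at level $N$. Let $\tau_N$ be the stationary mass above level
$N$, so that censoring has error $2\tau_N$, and let $f_N$ be the stationary
rate of crossing that level upward. The largest error tends to $2$, has order
$\tau_N$, or has order $\tau_N+Nf_N$, according to the zero pattern of the
repeating blocks. The first case occurs with two phases. The convergence
statement therefore needs a further hypothesis, and we give the necessary and
sufficient one. The classification extends to chains of $GI/G/1$ type with a
stochastic phase matrix, finite mean jumps and a lattice condition.

For the same chains, the natural LBCA always converges, and its error is
$O(N)$ times that of censoring. This order is attained by a block-monotone
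chain with two phases. For chains of $M/G/1$ type with one closed class of
phases and with $\tau_N$ regularly varying of index $1-\alpha<0$, the factor is
asymptotically at most $\alpha$, and this constant is best possible.
\end{abstract}

\section{Introduction}

To compute the stationary distribution $\pi$ of a Markov chain with infinitely
many levels, one usually keeps the levels up to $N$ and restores the missing
mass in each row. If $\tau_N$ is the stationary mass above level $N$, the
$\ell_1$ error of any such augmentation is at least $2\tau_N$. Zhao and
Liu~\cite{ZL} showed that the censored chain attains this value. Censoring
requires knowledge of the excursions above $N$. A cheaper choice is a
last-block-column augmentation (LBCA), which places the missing mass anywhere
in level $N$. The natural LBCA does so without changing the destination phase.

Bu and Zhao~\cite{BZ} approximate the censored chain of $M/G/1$ type by a
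particular LBCA, the renormalized approximated censored matrix (RA-CM). In
their queueing example it improves on the natural LBCA by less than one
percent. To support the comparison, they state that all irreducible LBCAs
converge to $\pi$ \cite[Theorem~6.1]{BZ}, and remark that the natural LBCA has
minimal error for block-monotone chains \cite[Remark~6.1]{BZ}. In this paper
we ask what rate can be attached to the convergence statement, and how much
the RA-CM, or any other augmentation, can gain over the natural LBCA.

For scalar upper Hessenberg chains, all augmentations converge (Gibson and
Seneta~\cite{GS}); see Infanger, Glynn and Liu~\cite{IGL} for other sufficient
conditions. For general upper block-Hessenberg chains convergence can fail
\cite[Section~2.3]{M19}. For block-monotone chains, Li and Zhao~\cite{LZ}
proved an optimality property of the natural LBCA that concerns cumulative
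level probabilities. Masuyama~\cite{M15,M17} bounded its error from above under
drift conditions. The work closest to ours is that of Masuyama, Katsumata and
Kimura~\cite{MKK}. They obtain a difference formula for LBCAs of chains of
$M/G/1$ type, and derive a convergence formula under assumptions that include
an irreducible phase matrix and subexponential tails. We use a form of their
difference formula. Our estimates are two-sided and uniform over all LBCAs, and
our classification needs neither of these assumptions.

Let $f_N\le\tau_N$ be the stationary rate of crossing level $N$ upward. All
chains below are irreducible and positive recurrent. Our contributions are as
follows.

\begin{description}
\item[1.] For every chain of $M/G/1$ type, and more generally for chains of
$GI/G/1$ type with a stochastic phase matrix and finite mean jumps:
\begin{description}
\item[(a)] We determine the error of each LBCA, up to constants depending only
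on the chain, from its own stationary overflow (Theorem~\ref{thm:single}).
\item[(b)] The largest error of an LBCA tends to $2$, has order $\tau_N$, or
has order $\tau_N+Nf_N$ (Theorem~\ref{thm:main}). The last lower bound uses a
lattice condition, which is automatic for the $M/G/1$ type. For that type we
obtain the exact condition under which \cite[Theorem~6.1]{BZ} holds
(Corollary~\ref{cor:conv}), and a counterexample without it
(Section~\ref{ex:trap}).
\item[(c)] The natural LBCA converges, and its error is $O(N\tau_N)$
(Theorem~\ref{thm:upper}). For a block-monotone chain with two phases, its
error is $N/9+O(1)$ times that of the RA-CM (Section~\ref{ex:linear}).
\end{description}
\item[2.] For chains of $M/G/1$ type with one closed class of phases and with
$\tau_N$ regularly varying of index $1-\alpha<0$:
\begin{description}
\item[(d)] Censoring improves on the natural LBCA asymptotically by a factor of
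at most $\alpha$ (Theorem~\ref{thm:gain}). No smaller constant holds for all
such chains (Section~\ref{ex:power}).
\end{description}
\end{description}

Section~\ref{sec:model} introduces the two notions that decide the
classification. Section~\ref{sec:occ} compares occupation measures, and
Section~\ref{sec:single} applies the comparison to a single augmentation. The
worst case is treated in Section~\ref{sec:worst}, and the refinements for the
$M/G/1$ type in Section~\ref{sec:gain}. Examples and final comments are in
Sections~\ref{sec:ex} and~\ref{sec:end}.

\section{Augmentations, trapping phases and tracks}\label{sec:model}

The state space is $\bigcup_{n\ge0}L_n$, where $L_0$ is finite and
$L_n=\{(n,i):1\le i\le r\}$ for $n\ge1$. We write $|x|$ for the level of $x$.
The transition matrix $P$ is of $GI/G/1$ type:
\[
P_{n,m}=A_{m-n}\quad(n,m\ge1),\qquad
A:=\sum_{k\in\mathbb Z}A_k\ \text{ is stochastic}.
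\]
The rows and columns of $L_0$ are unrestricted. The chain is of $M/G/1$ type if
$A_k=0$ for $k<-1$. Throughout, $P$ is irreducible and positive recurrent with
stationary distribution $\pi$, and
\begin{equation}\label{eq:mean}
\mu:=\max_i\sum_{k,j}|k|A_k(i,j)<\infty .
\end{equation}
For the $M/G/1$ type, \eqref{eq:mean} follows from positive recurrence, since
reaching $L_0$ from $y$ takes at least $|y|$ steps. The phase matrix $A$ may be
reducible.

Measures are row vectors, padded with zeros when necessary. The $\ell_1$ norm
is $\|\cdot\|$, and $\delta_x$ is a point mass. Unless stated otherwise, $c$ and
$C$ are positive constants depending only on $P$, which may change from line to
line. We write $X\asymp Y$ for $cY\le X\le CY$. Put
\[
\tau_N=\pi(L_{>N}),\qquad f_N=\sum_{|x|\le N}\pi(x)P(x,L_{>N})\le\tau_N .
\]
A distribution $\tp$ on $L_{\le N}$ has error
$\err(\tp):=\|\tp-\pi\|\ge2\tau_N$. Equality holds for
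$\pi^{(N)}=\pi(\,\cdot\mid L_{\le N})$, the stationary distribution of the
censored chain.

Let $T_N$ be the restriction of $P$ to $L_{\le N}$, where $N\ge1$. An
augmentation is a stochastic matrix $\widetilde P\ge T_N$ on $L_{\le N}$. It is
an LBCA if $\widetilde P-T_N$ vanishes outside the columns of $L_N$. The
augmented chain attempts a step of $P$. If the step leaves $L_{\le N}$, we say
that it \emph{overflows}, and the chain \emph{restarts} according to the
normalized row of $\widetilde P-T_N$. The natural LBCA replaces a destination
$(m,j)$ with $m>N$ by $(N,j)$.

Let $W_N$ be the supremum of $\err(\tp)$ over all stationary distributions of
all LBCAs at level $N$. The following observation is of the kind used by
Courtois and Semal~\cite{CS}.

\begin{lemma}\label{lem:linear}
For a distribution $a$ on $L_N$, the LBCA that always restarts according to $a$
has a unique stationary distribution, proportional to $a(I-T_N)^{-1}$. Every
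stationary distribution of an LBCA has this form. For the $M/G/1$ type, $W_N$ is
also the supremum over irreducible LBCAs.
\end{lemma}

\begin{proof}
Irreducibility of $P$ makes $I-T_N$ invertible. Stationarity reads
$\tp(I-T_N)=\tp(\widetilde P-T_N)$, and the right side is a nonzero nonnegative
measure on $L_N$. This proves the first two assertions. For the $M/G/1$ type and
strictly positive $a$, the LBCA allows every transition of the censored chain,
so it is irreducible. The last assertion follows by continuity in $a$.
\end{proof}

The \emph{free process} $(Y_t,J_t)$ is the chain on
$\mathbb Z\times\{1,\dots,r\}$ with kernel
$\bar P((n,i),(m,j))=A_{m-n}(i,j)$. Started at a positive level, it agrees with
$P$ until the latter enters $L_0$, which happens when $Y_t\le0$ for the first
time. For its states, $|x|$ still denotes the level, which may be negative. In
a closed class $E$ of $A$, the strong law gives $Y_t/t\to\sigma_E$, the drift of
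the class.

\begin{lemma}\label{lem:basic}
The mean time for $P$ to reach $L_0$ from $x$ lies between $|x|/\mu$ and
$C|x|$. The mean upward jump of $P$ is bounded over all states. Every
$\sigma_E$ is negative, and the Green function $\sum_t\bar P^t(x,y)$ is bounded.
\end{lemma}

\begin{proof}
The time for the free process to fall below its initial level is distributed as
a passage time of $P$ from $L_1$ to $L_0$, which has finite mean. At most $|x|$
such descents are needed, which gives the upper bound. The mean distance covered
in a step is at most $\mu$, which gives the lower bound. The lower bound and
positive recurrence show that the jumps from $L_0$ also have finite mean.

Start in a closed class $E$, and let $H_n$ be the time to fall by at least $n$
levels. If $\sigma_E\ge0$, then $H_n/n\to\infty$ almost surely. By Fatou's lemma
this contradicts $\mathbb EH_n\le Cn$. Hence $Y_t\to-\infty$ from every state,
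and all states of the free process are transient. The Green function at $(x,y)$
is at most its value at $(y,y)$, which depends only on the phase of $y$.
\end{proof}

\begin{definition}[Trapping phase]
A phase $i$ is trapping if the free process started at $(0,i)$ visits a positive
level with probability one.
\end{definition}

Fix an integer $D\ge1$ such that, from every phase, the free process has
probability at least $1/2$ of never rising more than $D$ above its initial
level. By this choice, and because $Y_t\to-\infty$,
\begin{equation}\label{eq:trap}
i\text{ is trapping}\iff
\begin{array}{l}\text{no path from $(0,i)$ reaches a level $\le-D$}\\
\text{before it reaches a positive level.}\end{array}
\end{equation}
Here and below, paths have positive probability. Since \eqref{eq:trap} holds for
all large $D$, trapping depends only on the zero pattern of the $A_k$. There is
no trapping phase if every phase allows a downward step.

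For a closed class $E$, let $d_E$ be the greatest common divisor of the level
changes along paths that begin and end in the same phase of $E$. Some such
change is nonzero, because $\sigma_E\ne0$. This is the usual period of a Markov
additive process; see, for example, \cite{KDMT}. Let $\psi(j)$ be the level
change along a fixed path from a base phase of $E$ to $j$. Then
$k\equiv\psi(j)-\psi(i)\pmod{d_E}$ whenever $i\in E$ and $A_k(i,j)>0$.

\begin{definition}[Tracks]
The tracks of a closed class $E$ are the sets
\[
\{(n,j):j\in E,\ n-\psi(j)\equiv a\pmod{d_E}\},\qquad 0\le a<d_E .
\]
The total number of tracks is $d=\sum_Ed_E$.
\end{definition}

The number $d$ also depends only on the zero pattern. The free process
eventually enters a track and never leaves it. For $1\le\gamma\le d$, let
$q_\gamma(x)$ be the probability that it ends in track $\gamma$ when started at
$x$.

One lower bound will use the following lattice condition.
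\begin{description}
\item[(L)] The jumps $k$ that are possible from phases in closed classes have
greatest common divisor one.
\end{description}
For the $M/G/1$ type (L) always holds, since negative drift requires a jump
$-1$. If (L) holds and $d\ge2$, then \emph{at least two tracks meet every
level}. This is clear when there are two closed classes. When there is only one,
(L) prevents $\psi$ from being constant modulo $d$.

\section{Occupation measures}\label{sec:occ}

Fix $o\in L_0$. Let $K(x)=K(x,\cdot)$ be the measure of expected visits made by
$P$, started at $x$, strictly before it hits $o$; thus $K(o)=0$. Define $K^0(x)$
in the same way with $L_0$ in place of $o$. By Lemma~\ref{lem:basic} and
positive recurrence,
\begin{equation}\label{eq:K}
|x|/\mu\le\|K^0(x)\|\le C|x|,\qquad \|K(x)-K^0(x)\|\le C,\qquad K(x,y)\le C .
\end{equation}
Although these measures have mass of order $N$ near level $N$, we show that they
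depend on the starting state only through its track probabilities, up to a
bounded error.

We use Wiener's lemma~\cite{W}: if a function on the unit circle has an
absolutely summable Laurent series and no zero, then its reciprocal has an
absolutely summable Laurent series. Its use in renewal theory goes back to
Erd\H os, Feller and Pollard~\cite{EFP}.

\begin{lemma}\label{lem:wiener}
If $x=(n,i)$ and $y=(m,j)$ lie in the same track, there is a signed measure
$\Delta$ with
\[
\Delta(I-\bar P)=\delta_x-\delta_y,\qquad \|\Delta\|\le C(1+|n-m|).
\]
\end{lemma}

\begin{proof}
Relabel the level of each state $(n,j)$ of the track as $(n-\psi(j)-a)/d_E$. The
relabelled process has finite mean jumps, drift $\sigma_E/d_E$ and period one.
We may therefore assume that $A$ is irreducible and $d=1$. Let $\varpi$ be the
stationary vector of $A$, let $\sigma<0$ be the drift, and put
$A(z)=\sum_kA_kz^k$ for $|z|=1$.

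Suppose that $A(z)\zeta=\zeta\ne0$. Then $|\zeta|\le A|\zeta|$ entrywise, so all
entries of $\zeta$ have the same modulus. Equality in the triangle inequality
gives $z^k\zeta_j=\zeta_i$ whenever $A_k(i,j)>0$. Multiplying around closed
phase paths and using $d=1$, we get $z=1$. Thus $\det(I-A(z))$ vanishes only at
$z=1$.

The series $\sum_ka_kz^k$ with $\sum_k(1+|k|)|a_k|<\infty$ form an algebra. If
such a series vanishes at $1$, its quotient by $1-z$ is absolutely summable,
because $(z^k-1)/(1-z)$ has $|k|$ coefficients of modulus one. Hence
\[
\det(I-A(z))=(1-z)\chi(z)
\]
with $\chi$ absolutely summable. Since $I-A$ has corank one,
$\adj(I-A)=\kappa\one\varpi$ with $\kappa\ne0$. Differentiating the determinant
at $1$ gives $\chi(1)=\kappa\varpi A'(1)\one=\kappa\sigma\ne0$. By Wiener's
lemma, $1/\chi$ is absolutely summable.

Let $\mathbf e_i$ be the $i$th unit row vector. The vector
$(z^n\mathbf e_i-z^m\mathbf e_j)\adj(I-A(z))$ has entries in the above algebra.
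It vanishes at $1$, since the rows of $\adj(I-A)$ are equal. Therefore
\[
\widehat\Delta(z)=
\frac{(z^n\mathbf e_i-z^m\mathbf e_j)\adj(I-A(z))}{(1-z)\chi(z)}
\]
is absolutely summable, and
$\widehat\Delta(z)(I-A(z))=z^n\mathbf e_i-z^m\mathbf e_j$. Its coefficients give
a solution $\Delta$. Up to translation there are finitely many pairs with
$|n-m|\le1$. Adding solutions for such pairs gives the stated bound.
\end{proof}

For each $N$ and each track $\gamma$, choose a state $x_\gamma$ of that track
with $N\le|x_\gamma|<N+d$, and put $K_\gamma=K^0(x_\gamma)$. The measures
$K_\gamma$ have disjoint supports, and $\|K_\gamma\|\asymp N$.

\begin{proposition}[Expansion over tracks]\label{prop:expand}
For $|y|\ge N\ge1$,
\[
\Big\|K(y)-\sum_{\gamma}q_\gamma(y)K_\gamma\Big\|\le C(1+|y|-N).
\]
\end{proposition}

\begin{proof}
Run the free process from $y$ until its phase enters a closed class. The
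duration and the absolute level change have bounded means. If $\Delta_0$ is the
occupation measure before that time and $\lambda$ is the entrance law, then
$\Delta_0(I-\bar P)=\delta_y-\lambda$, and $\lambda$ gives mass $q_\gamma(y)$ to
track $\gamma$. Apply Lemma~\ref{lem:wiener} to each entrance state and the state
$x_\gamma$ of its track, average over $\lambda$, and add $\Delta_0$. We obtain
$\Delta$ with
\[
\Delta(I-\bar P)=a:=\delta_y-\sum_\gamma q_\gamma(y)\delta_{x_\gamma},
\qquad \|\Delta\|\le C(1+|y|-N).
\]

Let $\Delta_+$ and $P_+$ be the restrictions of $\Delta$ and $P$ to the positive
levels. Let $a'$ be the restriction of $(\Delta-\Delta_+)\bar P$ to those levels.
Then
\[
\Delta_+=a+a'+\Delta_+P_+,\qquad \sum_x|a'(x)|\,|x|\le\mu\|\Delta\| .
\]
The second relation holds because a jump from a nonpositive level to $x$ has
length at least $|x|$. Since $L_0$ is reached almost surely,
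$\|\Delta_+P_+^t\|\to0$. Iteration gives $\Delta_+=(a+a')K^0$. By \eqref{eq:K},
\[
\|aK^0\|\le\|\Delta\|+\|a'K^0\|\le C\|\Delta\|,
\]
and replacing $K^0(y)$ by $K(y)$ costs at most $C$.
\end{proof}

\section{The error of a single augmentation}\label{sec:single}

For $|x|\le N$ put
\[
p(x)=P(x,L_{>N}),\qquad g(x)=\sum_{|y|>N}P(x,y)(|y|-N),
\]
and set $p=g=0$ above level $N$. Then
\begin{equation}\label{eq:g}
p\le g\le C,\qquad \pi g\le\mu\tau_N .
\end{equation}
The first bound follows from Lemma~\ref{lem:basic}. For the second, let
$V(x)=\min\{(|x|-N)^+,m\}$. Then $\pi(PV-V)=0$, and $PV-V\ge-\mu$ above level
$N$. Thus $\sum_{|x|\le N}\pi(x)PV(x)\le\mu\tau_N$, and we let $m\to\infty$.

Let $\tp$ be a stationary distribution of an augmentation. Its \emph{overflow
measure} $u$ is the restriction of $\tp P$ to $L_{>N}$. Its \emph{restart
measure} is $v=\tp(\widetilde P-T_N)$. Both have mass $\tf:=\tp p$. For an LBCA,
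define
\[
\tl=\tp g,\qquad b_\gamma=(v-u)q_\gamma .
\]
Thus $\tl$ is the mean number of levels discarded per step, which is the loss
rate in a queue. The number $b_\gamma$ is the net rate at which restarts move the
chain onto track $\gamma$. If $d=1$, then $b_1=0$.

Finally, let $\nu=\pi/\pi(o)$ and $\xi=\tp-\tp(o)\nu$. The identities
$\tp-\pi=\xi-(\xi\one)\pi$ and $\xi=(\tp-\pi)-(\tp(o)-\pi(o))\nu$ give
\begin{equation}\label{eq:xi}
c\|\xi\|\le\err(\tp)\le\|\xi\|+|\xi\one|\le2\|\xi\| .
\end{equation}

\begin{theorem}[Two-sided error estimate]\label{thm:single}
For every $N\ge1$ and every stationary distribution $\tp$ of an LBCA at level $N$,
\[
\err(\tp)\asymp\tl+N\sum_{\gamma=1}^d|b_\gamma| .
\]
In particular, if $d=1$, then $\err(\tp)\asymp\tl$.
\end{theorem}

\begin{proof}
We have $\xi(I-P)=v-u$ and $\xi(o)=0$. Iterate this equation on the states other
than $o$. The remainder tends to zero in norm because $o$ is reached almost
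surely. Hence
\begin{equation}\label{eq:diff}
\xi=(v-u)K ,
\end{equation}
which is a form of the difference formula in \cite{MKK}. The measures $u$ and $v$
are supported on levels at least $N$, and $\tf\le\tl$.
Proposition~\ref{prop:expand} therefore gives
\[
\Big\|\xi-\sum_\gamma b_\gamma K_\gamma\Big\|\le C\tl .
\]
Since the $K_\gamma$ have disjoint supports, the norm of
$\sum_\gamma b_\gamma K_\gamma$ is of order $N\sum_\gamma|b_\gamma|$. By
\eqref{eq:xi} this proves the upper bound, and also
\[
N\sum_\gamma|b_\gamma|\le C\big(\err(\tp)+\tl\,\big).
\]
It remains to bound $\tl$. By \eqref{eq:g} and $2\tau_N\le\err(\tp)$,
\[
\tl\le\pi g+C\err(\tp)\le\mu\tau_N+C\err(\tp)\le C\err(\tp). \qedhere
\]
\end{proof}

\section{The worst-case error}\label{sec:worst}

We split a cycle from $o$ at its first overflow. For $|x|\le N$, let $F(x)$ be the
measure of expected visits made by $P$, started at $x$, strictly before it hits
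$o$ or $L_{>N}$. Let $h(x)$ be the probability that it hits $o$ first. Then
$F\le K$ and $Fp=\one-h$. Put
\[
\nu_N=\delta_o+T_N(o,\cdot)F,\qquad w_N=(\nu_NP)|_{L_{>N}},\qquad
\varphi_N=\|w_N\|=\nu_Np .
\]
Here $\varphi_N$ is the probability that a cycle overflows, and $w_N$ records the
destination of its first overflow. As $\nu$ is the occupation measure of a cycle,
\begin{equation}\label{eq:cycle}
\nu=\nu_N+w_NK .
\end{equation}

\begin{lemma}\label{lem:cycle}
We have $\varphi_N\asymp f_N$ and $Nf_N\to0$. Every stationary distribution of an
augmentation satisfies
\begin{gather}
\tp=\tp(o)\nu_N+vF,\qquad vh=\tp(o)\varphi_N,\qquad
\xi=vF-\tp(o)w_NK,\label{eq:rep}\\
\err(\tp)\le2\|vF\|+C(\tau_N+Nf_N).\label{eq:crude}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:cycle}, $f_N/\pi(o)=\varphi_N+w_NKp$. The entries of $K$ are bounded
and $\sum_xp(x)\le|L_0|+r\mu$, so $\varphi_N\asymp f_N$. Also, by \eqref{eq:K} and
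monotone convergence,
\[
N\varphi_N/\mu\le\|w_NK\|=\|\nu-\nu_N\|\to0 .
\]

Solving $\tp=\tp T_N+v$ on the states other than $o$ gives the first identity in
\eqref{eq:rep}. Multiplying it by $p$ and using $\tp p=v\one$ gives the second.
The third follows from \eqref{eq:cycle}. Finally, \eqref{eq:K} and \eqref{eq:g}
give
\[
\|w_NK\|\le C(N\varphi_N+\nu_Ng)\le C(Nf_N+\tau_N),
\]
which proves \eqref{eq:crude}.
\end{proof}

Consider now a sequence of augmentations, one for each $N$. We call it
\emph{regular} if at least one of the following holds.
\begin{description}
\item[(R1)] The chain $P$ has no trapping phase.
\item[(R2)] The augmentations are LBCAs; for $0\le k<N$, the row added at
$(N-k,i)$ depends only on $k$ and $i$; and for all large $N$, the augmented chain
can reach $L_0$ from every state of $L_N$.
\end{description}
The natural LBCA always satisfies (R2). Indeed, until it enters $L_0$, it has the
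same phase as the free process and a level that is no higher. The RA-CM of
\cite{BZ} with a fixed depth $M$ satisfies (R2) whenever it is irreducible for all
large $N$.

\begin{theorem}[Upper bounds]\label{thm:upper}
For a regular sequence and all large $N$, every stationary distribution satisfies
\[
\tf\le Cf_N,\qquad \err(\tp)\le C(\tau_N+Nf_N),
\]
and the last bound tends to zero. If the augmentations are LBCAs and $d=1$, then
$\err(\tp)\le C\tau_N$. Under {\rm(R1)} the constants and the threshold for $N$
depend only on $P$. Under {\rm(R2)} they may also depend on the sequence.
\end{theorem}

\begin{proof}
\emph{Step 1 (the overflow rate).} For large $N$ we have $h\ge1/2$ on $L_0$. From
a phase that is not trapping, the free process has positive probability of never
exceeding its initial level. Consequently,
\begin{equation}\label{eq:h}
h(n,i)\ge c\qquad(1\le n\le N,\ i\text{ not trapping}).
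\end{equation}
Under (R1), the identity $vh=\tp(o)\varphi_N$ now gives $\tf\le C\varphi_N$.

Under (R2), fix $N_0>D$ at which $L_0$ can be reached from every state of
$L_{N_0}$. Then there are $m$ and $c$ such that, from each of these states, the
augmented chain reaches a level at most $N_0-D$ within $m$ steps with probability
at least $c$. Until that time it uses only rows of the top $D$ levels. The same
statement therefore holds with $N$ in place of $N_0$, for every $N\ge N_0$. By the
choice of $D$, we have $h\ge1/4$ on $L_{\le N-D}$ for large $N$.

Thus, after any restart, the chain has probability at least $c/4$ of hitting $o$
with at most $m$ further overflows. It follows that $o$ is accessible from every
state, and that the mean number of overflows in a cycle from $o$ is at most
$C\varphi_N$. Again $\tf\le C\varphi_N$.

\emph{Step 2 (the general bound).} By \eqref{eq:K}, $\|vF\|\le CN\tf\le CNf_N$.
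Now use Lemma~\ref{lem:cycle}.

\emph{Step 3 (one track).} Let $d=1$, $x\in L_N$ and $|y|>N$.
Proposition~\ref{prop:expand} gives $\|K(x)-K(y)\|\le C(|y|-N)$. Apply both
measures to the bounded function $g$ and integrate over $y$ with respect to $w_N$.
By \eqref{eq:cycle} and \eqref{eq:g},
\[
\varphi_N\,(Kg)(x)\le w_NKg+C\nu_Ng\le C\nu g\le C\tau_N .
\]
For an LBCA, \eqref{eq:rep} and Step~1 then give
\[
\tl\le\nu_Ng+\tf\max_{x\in L_N}(Kg)(x)\le C\tau_N .
\]
Theorem~\ref{thm:single} completes the proof.
\end{proof}

\begin{theorem}[Classification of the worst case]\label{thm:main}
As $N\to\infty$, the following hold.
\begin{description}
\item[(i)] If some phase is trapping, then $W_N\to2$.
\item[(ii)] If no phase is trapping and $d=1$, then $W_N\asymp\tau_N$.
\item[(iii)] If no phase is trapping, $d\ge2$ and {\rm(L)} holds, then
$W_N\asymp\tau_N+Nf_N$.
\end{description}
Every irreducible positive recurrent chain of $M/G/1$ type falls under exactly one
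of these cases.
\end{theorem}

\begin{proof}
For (i), always restart at $(N,i)$, where $i$ is trapping. By
Lemma~\ref{lem:linear} and \eqref{eq:trap}, for $N>D$ the stationary distribution
is supported above level $N-D$. Its error is at least $2(1-\tau_{N-D})$.

The upper bounds in (ii) and (iii) follow from Theorem~\ref{thm:upper}, and always
$W_N\ge2\tau_N$. It remains to prove $W_N\ge cNf_N$ in case (iii).

Two tracks meet $L_N$, and their probabilities $q_\gamma$ sum to at most one. For
one of them, say $\gamma$, we thus have $w_N(\one-q_\gamma)\ge\varphi_N/2$. Always
restart at a fixed state of $L_N$ in that track. Then $vq_\gamma=\tf=u\one$, and
$u\ge\tp(o)w_N$ by \eqref{eq:rep}. Hence
\[
b_\gamma=u(\one-q_\gamma)\ge\tp(o)\varphi_N/2 .
\]
By Theorem~\ref{thm:upper}, $\tp(o)\to\pi(o)>0$. Theorem~\ref{thm:single} gives
$\err(\tp)\ge cN\varphi_N\ge cNf_N$.
\end{proof}

\begin{corollary}[Criteria for convergence]\label{cor:conv}
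{\rm(a)} For the $M/G/1$ type, the stationary distributions of every sequence of
irreducible LBCAs converge to $\pi$ in $\ell_1$ if and only if no phase is
trapping.

{\rm(b)} With or without trapping phases, stationary distributions of a given
sequence of LBCAs converge to $\pi$ in $\ell_1$ if and only if $\tp(L_N)\to0$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and Lemmas~\ref{lem:linear}
and~\ref{lem:cycle}. In (b), necessity follows from
$\tp(L_N)\le\pi(L_N)+\err(\tp)$.

For sufficiency, let $N$ be large. If $i$ is trapping, then $F((N,i))$ is supported
on $D$ levels, so its mass is bounded by \eqref{eq:K}. The remaining states of
$L_N$ have total $v$-mass at most $C\varphi_N$, by \eqref{eq:rep} and
\eqref{eq:h}. Thus $\|vF\|\le C(\tf+Nf_N)$. Since $\tf\le\tp(L_N)$, the claim
follows from \eqref{eq:crude}.
\end{proof}

\section{The gain from censoring for Markov chains of $M/G/1$ type}\label{sec:gain}

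Since $f_N\le\tau_N$, Theorem~\ref{thm:upper} limits the gain of any augmentation
over the natural LBCA to a factor $O(N)$. The skip-free property gives sharper
limits in two situations.

\begin{theorem}\label{thm:gain}
Let $P$ be of $M/G/1$ type, and consider a regular sequence of LBCAs.
\begin{description}
\item[(a)] If $d=1$, then $\|\tp-\pi^{(N)}\|=O(f_N)$, and hence
$\err(\tp)=2\tau_N+O(f_N)$.
\item[(b)] If $A$ has one closed class and $\tau_N$ is regularly varying of index
$1-\alpha$, where $\alpha>1$, then
\[
\limsup_{N\to\infty}\frac{\err(\tp)}{2\tau_N}\le\alpha .
\]
If in addition $d=1$, the ratio is $1+O(1/N)$.
\end{description}
\end{theorem}

\begin{proof}
A path from above level $N$ enters $L_{\le N}$ through $L_N$. Therefore, for
$|y|>N$, the restriction of $K(y)$ to $L_{\le N}$ is a convex combination of the
restrictions of the $K(x)$ with $x\in L_N$. We use this in both parts.

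(a) By Proposition~\ref{prop:expand}, the measures $K(x)$ with $x\in L_N$ are
within distance $C$ of each other. Since $u$ and $v$ have the same mass,
\eqref{eq:diff} shows that the restriction of $\xi$ to $L_{\le N}$ has norm at most
$C\tf=O(f_N)$. This restriction is $\tp-\kappa\pi^{(N)}$ for a scalar $\kappa$.
Summing its entries gives $|1-\kappa|=O(f_N)$, which proves (a).

(b) Let $\sigma$ be the drift of the closed class and put $s=N/|\sigma|$. Start at
$x\in L_N$, and let $H$ be the time to reach $L_0$. This is a sum of $N$ descent
times, whose conditional laws belong to a finite set of integrable laws. Hence
$H/N$ is uniformly integrable. For each initial phase, realize all values of $N$
with one free process by translation. The strong law then gives $H/s\to1$ almost
surely and in mean. We claim that, uniformly in $x\in L_N$ and for fixed
$0<\varepsilon<1$,
\begin{gather}
\|K(x)\|=s+o(N),\qquad \|F(x)\|\le h(x)s+o(N),\label{eq:lln}\\
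K\big(x,\{y:(1-\varepsilon)N<|y|\le N\}\big)\ge\varepsilon s-o(N).\label{eq:window}
\end{gather}
The first relation follows from \eqref{eq:K}, and \eqref{eq:window} follows from
the strong law and Fatou's lemma. For the second relation, let $\mathcal B$ be the
event that the free process never exceeds its initial level. Outside $\mathcal B$,
it does so at a finite time that does not depend on $N$. Uniform integrability
gives $\|F(x)\|\le\mathbb P(\mathcal B)s+o(N)$. Finally,
$h(x)\ge\mathbb P(\mathcal B)-o(1)$, because $h\to1$ on $L_0$.

Put $m_N=\pi(o)\varphi_Ns$. By Theorem~\ref{thm:upper}, $\tf=O(\varphi_N)$ and
$\tp(o)\to\pi(o)$. From \eqref{eq:cycle}, \eqref{eq:rep} and \eqref{eq:lln} we get
\[
\|vF\|\le(1+o(1))m_N,\qquad \tp(o)\|w_NK\|\le(1+o(1))(\tau_N+m_N).
\]
The measure $\xi$ is the difference of these two nonnegative measures, so
$\|\xi\|+|\xi\one|$ is at most twice the larger mass. By \eqref{eq:xi},
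\[
\err(\tp)\le(2+o(1))(\tau_N+m_N).
\]
On the other hand, \eqref{eq:cycle} and \eqref{eq:window} give
$\tau_{\lfloor(1-\varepsilon)N\rfloor}-\tau_N\ge(\varepsilon-o(1))m_N$. Regular
variation yields
\[
\limsup_{N\to\infty}\frac{m_N}{\tau_N}\le
\frac{(1-\varepsilon)^{1-\alpha}-1}{\varepsilon},
\]
and the right side tends to $\alpha-1$ as $\varepsilon\downarrow0$. This proves the
first assertion. It also gives $f_N=O(\tau_N/N)$, so the second follows from (a).
\end{proof}

\begin{remark}
In the vacation queue of \cite[Section~7]{BZ}, every phase allows a service
completion, and the busy phase is the only closed class. Thus no phase is trapping
and $d=1$. By part {\rm(a)}, censoring reduces the error of any LBCA of that queue
by at most $C\pi(L_{N+1})$ for large $N$, since $f_N=\pi_{N+1}A_{-1}\one$.
\end{remark}

\section{Examples}\label{sec:ex}

All three examples have the form used in \cite{BZ}: level $0$ has $r$ phases,
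$P_{1,0}=A_{-1}$, and $P_{0,m}=B_m$. Blocks that are not specified are zero.

\subsection{Irreducible augmentations that do not converge}\label{ex:trap}

Take
\[
A_{-1}=\begin{pmatrix}0&0\\0&3/4\end{pmatrix},\quad
A_0=\begin{pmatrix}0&0\\1/4&0\end{pmatrix},\quad
A_1=B_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B_0=A_{-1}+A_0 .
\]
The chain is irreducible and aperiodic, and phase $1$ is trapping. A finite
invariant measure is $\omega(n,1)=3^{-n}/4$, $\omega(n,2)=3^{-n}$.

Only $(N,1)$ can overflow. Let it restart at $(N,2)$ with probability $4^{-N}$, and
at $(N,1)$ otherwise. This LBCA is irreducible. It has an invariant measure equal
to $\omega$ on $L_{\le N}$, except that the weight of $(N,1)$ is $(4/3)^N/4$. Hence
$\tp(N,1)\to1$ and $\err(\tp)\to2$.

This contradicts \cite[Theorem~6.1]{BZ} as stated. The proof given there uses the
convergence of the level-zero vector, which fails here. The case needed for the
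numerical comparison in \cite{BZ}, namely the natural LBCA, is valid by
Theorem~\ref{thm:upper}.

\subsection{A block-monotone chain with a linear gain}\label{ex:linear}

Take
\[
A_1=\begin{pmatrix}0&1/3\\1/3&0\end{pmatrix},\quad A_{-1}=2A_1,\quad
B_0=\begin{pmatrix}0&2/3\\4/5&0\end{pmatrix},\quad
B_1=\begin{pmatrix}0&1/3\\1/5&0\end{pmatrix}.
\]
Since $B_0+B_1=A$ and $B_1\le A_1$, the sums $\sum_{m\ge l}P_{n,m}$ are
nondecreasing in $n$. Thus $P$ is block-monotone. There is no trapping phase, and
$d=2$.

Let $x_n$ be the state $(n,i)$ with $n+i$ odd, and let $y_n$ be the other state of
level $n$. The chain is a birth--death chain on the line
$\dots,y_1,y_0,x_0,x_1,\dots$, with invariant measure
\[
\omega(x_n)=2^{1-n}\ (n\ge0),\qquad \omega(y_0)=5/3,\qquad
\omega(y_n)=2^{-n}\ (n\ge1).
\]
Its total mass is $20/3$, so $2\tau_N=\frac9{10}2^{-N}$. An excursion above $N$
returns to the state from which it left. The RA-CM of any depth therefore equals
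the censored chain.

The natural LBCA instead joins $x_N$ and $y_N$, with probability $1/3$ in each
direction. Put $t=(3\cdot2^N-5/2)^{-1}$ and
\begin{gather*}
\widetilde\omega(x_n)=(1+5t/4)2^{1-n}-t\quad(0\le n\le N),\\
\widetilde\omega(y_0)=\tfrac53(1+t),\qquad
\widetilde\omega(y_n)=2^{-n}+t\quad(1\le n\le N).
\end{gather*}
Substitution shows that the net flow is $t/3$ on every edge of the cycle
$x_0,\dots,x_N,y_N,\dots,y_0,x_0$. Hence $\widetilde\omega$ is invariant.

Up to a measure of norm $O(2^{-N})$, the difference $\widetilde\omega-\omega$
equals $-t$ on $x_1,\dots,x_N$ and $t$ on $y_1,\dots,y_N$. In particular, the total
masses differ by $O(2^{-N})$. Thus $\err(\tp)=\frac3{20}\cdot2Nt+O(2^{-N})$, and
\[
\frac{\err(\tp)}{2\tau_N}=\frac N9+O(1).
\]
The factor $O(N)$ is therefore sharp for the natural LBCA. The example also shows
that the optimality property of \cite{LZ} does not extend to the $\ell_1$ norm, as
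\cite[Remark~6.1]{BZ} would require.

\subsection{Sharpness of the constant $\alpha$}\label{ex:power}

Let $\alpha>1$ and $r\ge2$. Label the phases by residues modulo $r$, and let
$A_{-1}(j,j-1)=1$. Call $\{(n,j):j\equiv n\}$ the main track. From every state of
$L_0$, jump to a state of level $m\ge1$ with probability proportional to
$m^{-\alpha-1}$ if it is on the main track, and to $2^{-m}$ otherwise. The chain is
irreducible and positive recurrent, $A$ is irreducible, and no phase is trapping.

Let $\lambda=\pi(L_0)$, and let $\beta_N\sim cN^{-\alpha}$ be the probability that
the jump exceeds $N$. Then $\pi(x)/\lambda$ is the probability that the jump lands
on the track of $x$ at a level at least $|x|$. In particular,
$\tau_N\sim\lambda N\beta_N/(\alpha-1)$.

Consider an LBCA that treats all rows of $L_0$ alike and restarts a fraction
$\rho+o(1)$ of the overflow off the main track. Its level process is that of the
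censored chain, so $\tp(L_0)=\lambda/(1-\tau_N)$. Uniformly for $|x|\le N$,
\begin{align*}
(1-\tau_N)\tp(x)&=\pi(x)-(\rho+o(1))\lambda\beta_N&&\text{on the main track},\\
(1-\tau_N)\tp(x)&\ge\pi(x)-O(2^{-N})&&\text{elsewhere}.
\end{align*}
For each $\varepsilon>0$, we have $\tau_N\pi(x)=o(\beta_N)$ uniformly for
$|x|\ge\varepsilon N$. The levels below $\varepsilon N$ contribute
$O(\varepsilon N\beta_N)$ to $\sum_x(\pi(x)-\tp(x))^+$. Since the error is twice
this sum,
\[
\err(\tp)=2\tau_N+(2\rho+o(1))\lambda N\beta_N,\qquad
\frac{\err(\tp)}{2\tau_N}\to1+(\alpha-1)\rho .
\]
Restarting entirely off the main track gives the limit $\alpha$. For the natural
LBCA, the overflow phases are asymptotically uniform, so $\rho=1-1/r$. Its limit is
$\alpha-(\alpha-1)/r$, which approaches $\alpha$ as $r$ grows.

\section{Concluding words}\label{sec:end}

For irreducible positive recurrent chains of $M/G/1$ type, two features of the
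repeating blocks determine how much the choice of restart phases can matter. A
trapping phase allows an augmentation to keep almost all its mass near the
truncation level. Several tracks allow a wrong restart to affect the whole descent
to level zero. When neither feature is present, every LBCA is asymptotically within
a constant factor of censoring.

The constants in Theorems~\ref{thm:single}, \ref{thm:upper} and~\ref{thm:main}
depend on the chain, and we have not made them explicit. Our extension to the
$GI/G/1$ type does not cover downward jumps of infinite mean, for which the proof
of Lemma~\ref{lem:wiener} does not apply.

\end{document}
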